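# THE PRICE OF DECODABILITY: SHARP GAPS BETWEEN STRUCTURAL ENTROPY AND THE MAP EQUATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Structural entropy (SE) scores a hierarchy by a random-walk code that cannot be decoded, because it never says how far up the tree a step climbs. A recent minimum-description-length (MDL) objective adds these bits in unary. The multilevel map equation pays for them with exit codewords, and also replaces SE's volumes by flows. We determine how far the optima can drift apart on undirected graphs without loops. Let $H^*$, $L^*$ and $M^*$ be the optima of SE, the MDL objective and the map equation, in bits per step. We prove $M^*\le H^*+2\sqrt{H^*}+3$ and, when all degrees are at least 1, $L^*\le H^*+\sqrt{2H^*}+O(1)$. Conversely, unweighted graphs satisfy $H^*\le M^*+\log_2M^*+O(1)$. On unweighted graphs the three optima therefore agree up to a square-root term, and every MDL-optimal tree is that close to optimal for all three objectives. With weights the agreement fails, but barely: on $n$ vertices $H^*\le(2\log^*n+15)M^*$, and weighted trees reach the ratio $(2-o(1))\log^*n$. Explicit graphs show that the leading coefficient of each gap is best possible.

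## 1 INTRODUCTION

How many bits does structural entropy leave unpaid? SE (Li and Pan, 2016) charges a step of a random walk for descending an encoding tree to its destination. Anonymous (2027) observe that a decoder must also be told where the descent starts. They add a unary *up-address* and a topology cost to obtain an objective $L$, and they liken the up-address to the exit codewords of the multilevel map equation (Rosvall and Bergstrom, 2011).

On a fixed tree the omitted bits can be as numerous as the charged ones, as on a balanced binary tree over a regular graph. That does not settle their price, since a tree chosen with the charge in mind will have fewer levels. Nor does it say whether the completed code is as short as the map equation, whose codebooks are fitted to flows. This paper answers both questions in the worst case. Our contributions:

1. **The price of the up-address** (Theorem 1, Proposition 1). If all degrees are at least 1, completing SE to $L$ raises the optimum by at most $\sqrt{2H^*}+O(1)$. The map equation always exceeds SE by at most $2\sqrt{H^*}+3$. The best prefix code on climbs costs only $\log H^*+O(1)$.
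2. **The price of volumes** (Theorems 2 and 3). SE exceeds the map equation by at most $\log M^*+O(1)$ on unweighted graphs. On weighted graphs the worst ratio is $(2+o(1))\log^*n$.
3. **One tree for three objectives** (Corollary 1). On unweighted graphs an $L$-optimal tree is within a square-root term of the optimum for both SE and the map equation.
4. **Conversions and extremal graphs** (Sections 5, 6). The upper bounds come from explicit transformations of trees. Explicit graphs attain each gap up to a factor $1-o(1)$.

## 2 PRELIMINARIES

Throughout, $G$ is undirected, with $n\ge2$ vertices, nonnegative weights $w_{uv}$, no loops, degrees $d_v>0$ and $\mathrm{vol}=\sum_vd_v$. *Unweighted* means that all weights are 0 or 1. Logarithms are binary, $\log^*n$ is the number of logarithms that bring $n$ to at most 1, and $\mathrm{Ent}$ is Shannon entropy. Constants in $O(\cdot)$ are absolute.

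A *step* is a random ordered pair $(u,v)$ with probability $w_{uv}/\mathrm{vol}$. Expectations are over the step unless stated otherwise. The entropy rate of the walk is $h=\mathbb E\log(d_u/w_{uv})$.

An *encoding tree* $T$ is a rooted tree whose leaves are the vertices of $G$ and whose internal nodes have at least two children. A node $a$ is identified with the set of leaves below it. It has parent $p(a)$, size $s_a$, volume $V_a$ and boundary weight $g_a$. We write $u\vee v$ for the lowest common ancestor, and $E_a$ for the weight of the edges whose lowest common ancestor is $a$. Structural entropy is

$$H^T=\frac1{\mathrm{vol}}\sum_{a\ne\mathrm{root}}g_a\log\frac{V_{p(a)}}{V_a}=\mathbb E\log\frac{V_{u\vee v}}{d_u}.\tag{1}$$

The second form follows by telescoping (Pan et al., 2021). Since $V_{u\vee v}\ge2\sqrt{d_ud_v}$, we have $H^T\ge1$.

## 3 THE THREE OBJECTIVES

The *climb* of a step is the number of nodes that contain $u$ but not $v$. Its mean is $\bar U(T)=\sum_{a\ne\mathrm{root}}g_a/\mathrm{vol}$. The objective of Anonymous (2027), per step, is

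$$\frac{L(T)}{\mathrm{vol}}=H^T+\bar U(T)+\frac{C(T)}{\mathrm{vol}},\qquad C(T)=\sum_{a\ne\mathrm{root}}\big(2\lfloor\log s_a\rfloor+1\big).$$

Route every edge of $G$ along its path in $T$. Let $g_f$ be the weight routed through a tree edge $f$, and let the *flow* $F_z$ be the weight routed through a node $z$. A leaf has $F_v=d_v$. An internal node has $F_a=g_a+E_a=\frac12\sum_{f\ni a}g_f\le V_a$.

The map equation gives each internal node a codebook with one word of frequency $g_f$ for each incident tree edge $f$. If the step has path $u=z_0,z_1,\dots,z_r,z_{r+1}=v$, then

$$M(T)=\frac1{\mathrm{vol}}\sum_{a\text{ internal}}\ \sum_{f\ni a}g_f\log\frac{2F_a}{g_f}=\mathbb E\sum_{i=1}^r\log\frac{2F_{z_i}}{g_{z_iz_{i+1}}}.\tag{2}$$

Rosvall and Bergstrom (2011) place vertices only in bottom modules. Wrapping a vertex in its own module adds $2d_v/\mathrm{vol}$, so their convention raises the optimum by at most 2 and affects only additive constants below.

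**Definition 1** (Optima). $H^*=\min_TH^T$, $\;L^*=\min_TL(T)/\mathrm{vol}$, $\;M^*=\min_TM(T)$.

Along the path of a step, put $\hat F=\max_iF_{z_i}$ and $\Delta=\sum_{i=0}^r|\log F_{z_i}-\log F_{z_{i+1}}|$.

**Lemma 1** (The map equation along paths). *For every encoding tree:*

(i) *$M(T)=\mathbb E\log(F_{u\vee v}/d_u)+2\bar U-1+\varepsilon$ with $0\le\varepsilon\le\log e$. In particular $M(T)\le H^T+2\bar U+1$.*

(ii) *$\mathbb E\log(\hat F/d_u)\le\frac12\mathbb E\Delta\le M(T)-(2\bar U-1)\le M(T)-1$.*

(iii) *$h\le M(T)$.*

Proof in Appendix A.

Compare (i) with (1). Up to a constant, the map equation differs from $H^T+\bar U$ in two ways: it charges two bits per level instead of one, and it uses flows instead of volumes. We price these separately.

## 4 THEORY

**Theorem 1** (Price of the up-address). *Every graph satisfies*

$$M^*\le H^*+2\sqrt{H^*}+3.$$

*If all degrees are at least 1, then*

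$$H^*\le L^*\le H^*+\sqrt{2H^*}+O(1).$$

*There are unweighted regular graphs with $H^*\to\infty$ on which $M^*-H^*\sim2\sqrt{H^*}$ and $L^*-H^*\sim\sqrt{2H^*}$. On these graphs every $L$-optimal tree has $\bar U\sim\sqrt{H^*/2}$, and every $M$-optimal tree has $\bar U\sim\sqrt{H^*}/2$.*

Upper bounds are proved in Appendix A and sharpness in Appendix B, here and below.

Anonymous (2027) found in experiments that the map equation prefers shallower trees. On the extremal graphs, Theorem 1 puts the ratio of mean climbs at $1/\sqrt2$.

The square root comes from the unary code. Let $A^*$ be the minimum of $H^T+\mathbb E\,\ell(\mathrm{climb})$ over all trees and all prefix codes $\ell$ on climbs.

**Proposition 1** (The best up-code). *Every graph satisfies $A^*\le H^*+\log H^*+O(1)$. There are weighted graphs with $H^*\to\infty$ and $A^*\ge h\ge H^*+\log H^*-1$.*

### 4.1 THE CONVERSE: VOLUMES AGAINST FLOWS

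SE pays no up-address, so one might expect $H^*\le M^*+O(1)$. This is false, because a node can have far more volume than flow. On the same tree the loss can be large: an unweighted path, encoded by its nested initial segments, has $M(T)=O(1)$ and $H^T=\log n-O(1)$. The tree has to be rebuilt.

**Theorem 2** (Additive price of volumes). *Every graph satisfies*

$$H^*\le M^*+\log\log n+O(1),$$

*and every unweighted graph satisfies*

$$H^*\le M^*+\log M^*+O(1).$$

*In neither bound can the coefficient 1 of the logarithmic term be lowered.*

**Theorem 3** (Multiplicative price of volumes). *Every graph satisfies*

$$H^*\le(2\log^*n+15)\,M^*.$$

*There are weighted trees with $n\to\infty$ and $H^*\ge(2-o(1))\,\log^*n\cdot M^*$.*

Since $L^*\ge H^*$, completing the code does not remove this loss.

**Corollary 1** (One tree for three objectives). *Let $G$ be unweighted. Then $H^*$, $L^*$ and $M^*$ differ by $O(\sqrt{H^*})$. Every $L$-optimal tree $\hat T$ satisfies*

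$$(H^{\hat T}-H^*)+\bar U(\hat T)\le\sqrt{2H^*}+O(1),\qquad M(\hat T)\le M^*+O(\sqrt{M^*}).$$

*Proof.* The first claim combines Theorems 1 and 2. The first inequality is Theorem 1 with $C\ge0$. With Lemma 1(i) it gives $M(\hat T)\le H^*+2\sqrt{2H^*}+O(1)$. Now apply Theorem 2. □

SE-optimal trees lack this property. On the complete graph with $2^N$ vertices the balanced binary tree minimizes SE (Pan et al., 2021). It has $\bar U>N-1$, so $M(T)>2N-3$ by Lemma 1(ii), while the flat tree gives $M^*\le N$.

## 5 ALGORITHMS

Each conversion takes an arbitrary encoding tree $T$ and returns an encoding tree $T'$. The volume of a connected set of tree nodes means the total degree of the graph vertices among them.

**Thinning** (Theorem 1, Proposition 1). Fix $t\ge1$ and draw $\theta$ uniformly from $[0,t)$. Keep a non-root internal node $a$ if the interval $[\log V_a,\log V_{p(a)})$ meets the grid $\theta+t\mathbb Z$. Collapse all other non-root internal nodes into their parents.

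**Centroid rebuilding** (Theorem 2). Start with $K=T$. If the subtree $K$ contains at least two graph vertices, they form a node of $T'$. Choose a *centre* $z\in K$ such that each component of $K-z$ has at most half the volume of $K$. The children of the new node are the nonempty vertex sets of these components, together with $\{z\}$ if $z$ is a graph vertex. Recurse on the components.

**Staged cutting** (Theorem 3). Scale the weights so that $\mathrm{vol}=1$. Discard nodes of zero flow, which lie on no path, and put $x(z)=\log F_z$.

Let $\tau_0=1$ and $\tau_{i+1}=2^{\tau_i}$. Let $k\ge0$ be least with $\tau_{k+1}\ge\log n$, so $k\le\log^*n$. For $1\le i\le k$, let $\Gamma_i$ be a uniformly shifted grid of spacing $\tau_i^2$, and put $c_i=\tau_i^2+8\tau_i$. Put $c_0=8$.

In rounds $j=-1,-2,\dots$, permanently delete from $T$:

(a) every node with $x(z)\ge j-8$;

(b) every tree edge $zz'$ with $x(z)\le y<x(z')$ for some $i$ and some $y\in\Gamma_i$ with $y\ge j-c_i$;

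(c) in each remaining component $K$, at most $V(K)/2^j$ nodes, so that every component has volume at most $2^j$. Here $V(K)$ is the volume of $K$.

For (c), root $K$ and repeatedly delete a lowest node whose remaining subtree has volume above $2^j$. Each deletion detaches more than $2^j$ volume.

After round $j$, the vertex sets of the components and the deleted vertices, taken as singletons, form a partition $\mathcal P_j$. Let $\mathcal P_0$ have a single part. These partitions are nested and end in singletons. Their distinct parts are the nodes of $T'$.

## 6 EXTREMAL GRAPHS

**Products of cliques.** Put $\rho_1=0$ and $\rho_q=(q-1)/\log q$ for $q\ge2$, an increasing sequence. For $Q\ge2$ let $\mu=Q^2$. Let $\Pi_Q$ be the Cartesian product of

$$m_q=\Big\lfloor\frac{\mu(\rho_q-\rho_{q-1})}{q-1}\Big\rfloor$$

copies of the clique $K_q$, for $2\le q\le Q$. The multiplicities make the boundary-to-volume ratio of the best sets decay almost exponentially in their log-size.

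**Lemma 2.** *As $Q\to\infty$, $H^*(\Pi_Q)\sim Q^2$. For each fixed $\lambda>0$, uniformly over encoding trees,*

$$H^T+\lambda\bar U(T)\ge H^*+(\sqrt{2\lambda}-o(1))\sqrt{H^*}.$$

*For each tree $T$ there is a tree $T^\circ$ with $|\bar U(T^\circ)-\bar U(T)|\le\frac12$ and $M(T)\ge H^{T^\circ}+2\bar U(T^\circ)-O(\log Q)$.*

**Critical trees.** For $b,D\ge2$, let $G_{b,D}$ be the complete $b$-ary tree with levels $0,\dots,D$, in which edges between levels $l-1$ and $l$ have weight $b^{-l}$. Each layer of edges has total weight 1. The volume below a vertex is thus about its degree times the remaining depth, although the flow through it is only its degree.

**Lemma 3.** *$M^*(G_{b,D})\le\frac12\log b+4$. Moreover:*

(i) *If $b>D$, then $H^*\ge\frac12\log b+\log D-4$.*

(ii) *For each $k\ge2$ and $b=2^k$ there is a $D$ with $H^*\ge k(k-2)$ and $\log^*n\le k+2+\log^*(4k)$.*

**Blow-ups.** In $G_{D^2,D}$, replace each vertex $x$ at level $l$ by $n_x=D^{D-l}$ twins, and each edge by a complete bipartite graph. Call the resulting unweighted graph $\tilde G_D$. Let $\nu=\mathbb E\log n_u\le D\log D$, for a step of $G_{D^2,D}$.

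**Lemma 4.** *$M^*(\tilde G_D)\le M^*(G_{D^2,D})+\nu$ and $H^*(\tilde G_D)\ge H^*(G_{D^2,D})+\nu-4$.*

Proofs in Appendix B.

## 7 RELATED WORK

Pan et al. (2021) derive (1) and explicitly set unique decodability aside. Anonymous (2027) restore it, give the exact effect on $L$ of collapsing one node, and compare with the map equation experimentally. Schaub et al. (2012) study the gap between the two-level map equation and the entropy rate; Lemma 1(iii) is the multilevel form of their lower bound. Kawamoto and Rosvall (2015) estimate the map equation's resolution limit. We know of no earlier worst-case comparison of $H^*$ with $M^*$, or bound on the excess of $L^*$ over $H^*$ of lower order than $H^*$.

The closest analogue is in data structures. Bose et al. (2013) show that the best static search tree with a lazy finger matches a weighted finger bound, up to a constant factor, *when the weights are optimized*. SE has no such freedom, since its weights are the degrees. In our setting, Theorem 3 prices that restriction.

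Several tools are standard: randomly shifted grids (Arora, 1998), centroids (Jordan, 1869) and greedy tree partitioning (Kundu and Misra, 1977). Tower-spaced decompositions appear in Alon and Schieber (1987). Edge isoperimetry for products of cliques is due to Lindsey (1964); we prove the form we need by the entropy argument used for the hypercube (Boucheron et al., 2013).

## 8 LIMITATIONS

(1) Directed graphs and self-loops are not covered. (2) The results compare code lengths. Trees with nearly equal code lengths can define different partitions. (3) Sharpness refers to the leading coefficient of each gap. The graphs in Theorem 3 are astronomically large, and the bounds say little about graphs with a few hundred vertices. (4) The lower bound in Proposition 1 uses weights. (5) The conversions transform a given tree and do not find an optimal one.

## 9 CONCLUSION

On unweighted graphs the bits that SE omits are a lower-order term at the optimum. A unary up-address costs at most about $\sqrt{2H^*}$, and the map equation's exit codewords at most about $2\sqrt{H^*}$. Using volumes instead of flows costs only a logarithmic term. On weighted graphs it can cost a factor $(2+o(1))\log^*n$, and no more.

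## A PROOFS OF THE UPPER BOUNDS

We use one elementary fact. For a positive integer variable with mean $m$, the geometric distribution of mean $m$ gives average ideal code length at most $\log(em)$. Hence the variable has entropy at most $\log(em)$.

**Proof of Lemma 1.** The number $r$ of internal nodes on a path is the sum of the two climbs minus 1. So $\mathbb Er=2\bar U-1\ge1$.

(i) A tree edge between internal nodes appears in two codebooks, and a leaf edge in one. Thus

$$\mathrm{vol}\cdot M(T)=\sum_{a\text{ internal}}\big(2F_a\log(2F_a)-2g_a\log g_a\big)-\sum_vd_v\log d_v .$$

Since $F_a=g_a+E_a$, the term of $a$ equals

$$2F_a+2E_a\log F_a+2g_a\log(1+E_a/g_a),$$

with the last part read as 0 if $g_a=0$. The first parts sum to $\mathrm{vol}\cdot\mathbb Er$, and the second to $\mathrm{vol}\cdot\mathbb E\log F_{u\vee v}$. The third lies in $[0,2E_a\log e]$, and $\sum_a2E_a=\mathrm{vol}$. The final inequality uses $F_a\le V_a$.

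(ii) Average the costs of $(u,v)$ and $(v,u)$ in (2) and group by tree edges. The result is

$$r+\frac12\sum_{i=0}^r\Big(\log\frac{F_{z_i}}{g_{z_iz_{i+1}}}+\log\frac{F_{z_{i+1}}}{g_{z_iz_{i+1}}}\Big),$$

where the two terms added for the leaves are zero. Since $g_{zz'}\le\min(F_z,F_{z'})$, this is at least $r+\Delta/2$. Also $\Delta\ge\log(\hat F/d_u)+\log(\hat F/d_v)$. Take expectations.

(iii) Start a walk on $T$ at the parent of $u$, choosing tree edges with probability proportional to $g_f$. The cost of $(u,v)$ is minus the logarithm of the probability that this walk goes directly to $v$. These events are disjoint for different $v$, so Gibbs' inequality applies. □

**Proof of the upper bounds in Theorem 1.** We first show that thinning gives

$$\mathbb E_\theta H^{T'}\le H^T+t/2,\qquad \mathbb E_\theta\bar U(T')\le H^T/t+1.\tag{3}$$

Fix a step, and let $y$ be the least grid point with $y\ge\log V_{u\vee v}$. The highest node $a\supseteq u\vee v$ with $\log V_a\le y$ is either kept or the root. So the new lowest common ancestor has log-volume at most $y$, and $\mathbb E_\theta\,y=\log V_{u\vee v}+t/2$.

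The new climb is 1 plus the number of kept internal nodes containing $u$ but not $v$. Their intervals are disjoint subsets of $[\log d_u,\log V_{u\vee v})$, and each contains a grid point. The expected number of grid points in that range is $\log(V_{u\vee v}/d_u)/t$. This proves (3).

Take $T$ to be SE-optimal, $\lambda\in\{1,2\}$ and $t=\sqrt{2\lambda H^*}\ge1$. For some $\theta$,

$$H^{T'}+\lambda\bar U(T')\le H^*+\sqrt{2\lambda H^*}+\lambda .$$

With $\lambda=2$, Lemma 1(i) gives the bound on $M^*$.

With $\lambda=1$ it remains to show $C(T')=O(\mathrm{vol})$ when all degrees are at least 1. Let $a\subsetneq a'\subsetneq a''$ be kept nodes, and let $y<y'$ be grid points in the intervals of $a$ and $a'$. Then $\log V_{a''}>y'\ge y+1\ge\log V_a+1$. So along any chain of kept nodes the volume doubles at least every second node. Using $s_a\le V_a$ and $n\le\mathrm{vol}$,

$$C(T')\le n+\sum_vd_v\sum_{\text{kept }a\ni v}\frac{2\log V_a+1}{V_a}=O(\mathrm{vol}).$$

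The inequality $H^*\le L^*$ is immediate. □

**Proof of the upper bound in Proposition 1.** Thin an SE-optimal tree with $t=1$. Code the climb by the geometric distribution of mean $\bar U(T')$, rounding lengths up. This costs at most $\log(e\bar U(T'))+1$. By (3) and concavity, the mean total over $\theta$ is at most $H^*+\frac32+\log(e(H^*+1))$. □

**Proof of the upper bounds in Theorem 2.** Apply centroid rebuilding to an $M$-optimal tree $T$. Let $\alpha$ be the lowest common ancestor of the step in $T'$, and put $J=\lceil\log V_\alpha\rceil$ and $p_j=\Pr[J=j]$.

Every edge with lowest common ancestor $\alpha$ in $T'$ passes, in $T$, through the centre $z$ chosen for $\alpha$. Hence $E_\alpha\le F_z\le\hat F$, where $E_\alpha$ refers to $T'$ and the flows to $T$.

An internal child in $T'$ has at most half its parent's volume. So internal nodes with the same value of $\lceil\log V_\alpha\rceil$ are disjoint. A given node $\alpha$ occurs with probability $2E_\alpha/\mathrm{vol}$, and Jensen's inequality gives

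$$\mathbb E\log\frac{V_\alpha\,p_J}{2E_\alpha}\le\log\sum_\alpha\frac{V_\alpha\,p_{\lceil\log V_\alpha\rceil}}{\mathrm{vol}}\le\log\sum_jp_j=0 .$$

With Lemma 1(ii),

$$H^{T'}\le1+\mathbb E\log(\hat F/d_u)+\mathrm{Ent}(J)\le M^*+\mathrm{Ent}(J).\tag{4}$$

For arbitrary weights, $\lceil\log\mathrm{vol}\rceil+1-J$ is a positive integer with mean at most $2+\mathbb E\log(\mathrm{vol}/d_u)\le2+\log n$. So $\mathrm{Ent}(J)\le\log\log n+O(1)$.

If $G$ is unweighted, then $J\ge1$, and $\mathbb E\log d_u=h\le M^*$ by Lemma 1(iii). Hence $\mathbb EJ\le1+H^{T'}+M^*$, and (4) gives

$$H^{T'}\le M^*+\log\big(e(1+H^{T'}+M^*)\big).$$

Since $M^*\ge1$, this forces $H^{T'}=O(M^*)$. Substituting back gives $H^{T'}\le M^*+\log M^*+O(1)$. □

**Proof of the upper bound in Theorem 3.** Apply staged cutting to an $M$-optimal tree. Expectations now include the grid shifts.

For a step, let $j^*$ be the first round in which a node or edge of its path is deleted. Then $u$ and $v$ share a part of $\mathcal P_{j^*+1}$, so their lowest common ancestor in $T'$ has log-volume at most $j^*+1$. Say that the path *crosses* $\Gamma_i$ if one of its tree edges $zz'$ has $x(z)\le y<x(z')$ for some $y\in\Gamma_i$. Define

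$$X=\sum_{i=1}^kc_i\,\mathbf 1[\text{the path crosses }\Gamma_i],\qquad Y=\sum_z\big(j(z)-x(z)\big).$$

The second sum is over the path nodes deleted by rule (c), and $j(z)$ is the round of deletion. Its terms exceed 8, because rule (a) is applied first. According to which rule acts first on the path, $j^*-\log\hat F$ is at most $8$, $X$ or $Y$. Therefore

$$\mathbb EH^{T'}\le9+\mathbb E\log(\hat F/d_u)+\mathbb EX+\mathbb EY.\tag{5}$$

*The grids.* A fixed path crosses $\Gamma_i$ with probability at most $\Delta/\tau_i^2$. Hence

$$\mathbb EX\le\sum_{i=1}^k(1+8/\tau_i)\,\mathbb E\Delta\le(k+7)\,\mathbb E\Delta .$$

*Rule (c).* Fix the grids. Let $K$ be a component to which (c) is applied in round $j$, and put $\gamma(K)=j-\max_{z\in K}x(z)>8$. A step visits $z$ with probability $2F_z$. For $z\in K$ and $\gamma=j-x(z)\ge\gamma(K)$,

$$2F_z\,(j-x(z))=2^{j+1}\gamma2^{-\gamma}\le2^{j+1}2^{-\gamma(K)/2}.$$

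At most $V(K)/2^j$ nodes of $K$ are deleted, so $K$ contributes at most $2V(K)2^{-\gamma(K)/2}$ to $\mathbb EY$. Let $K_{v,j}$ be the component containing $v$ when (c) starts in round $j$. Then

$$\mathbb EY\le2\sum_vd_v\sum_j2^{-\gamma(K_{v,j})/2},\tag{6}$$

where $j$ ranges over the rounds in which $v$ is still present at that moment. In all of them $j-x(v)>c_0$.

We claim that

$$j-x(v)\ge c_i\quad\Longrightarrow\quad\gamma(K_{v,j})\ge8\tau_i .$$

For $i=0$ this is rule (a). For $i\ge1$, the interval $[j-c_i,\,j-8\tau_i)$ has length $\tau_i^2$, so it contains some $y\in\Gamma_i$, and $x(v)\le y$. Rule (b) has deleted every tree edge from $\{x\le y\}$ to $\{x>y\}$. So $x\le y$ throughout $K_{v,j}$, which proves the claim.

For $0\le i<k$, at most $c_{i+1}\le5\tau_{i+1}^2$ rounds have $c_i\le j-x(v)<c_{i+1}$. Each contributes at most $2^{-4\tau_i}=\tau_{i+1}^{-4}$ to the inner sum in (6). At most $\log(1/d_v)$ rounds have $j-x(v)\ge c_k$, and each contributes at most $\tau_{k+1}^{-4}$. Since $\sum_vd_v\log(1/d_v)\le\log n\le\tau_{k+1}$,

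$$\mathbb EY\le2\Big(5\sum_{i\ge1}\tau_i^{-2}+\tau_{k+1}^{-3}\Big)<4 .$$

Now (5) and Lemma 1(ii) give

$$\mathbb EH^{T'}\le13+(2k+15)\cdot\tfrac12\mathbb E\Delta\le13+(2k+15)(M^*-1)\le(2k+15)M^*.\qquad\square$$

## B PROOFS OF SHARPNESS

**Proof of Lemma 2.** Put $D_q=\sum_{p\le q}m_p(p-1)$, so that $D_q\le\mu\rho_q$ and the degree is $d=D_Q\le Q^3$. We have $\rho_q-\rho_{q-1}\ge c/\log q$ for an absolute $c>0$. So every $m_q$ tends to infinity uniformly, and rounding changes it by a factor $1-o(1)$.

*The profile.* List the factors by decreasing size $q_1\ge q_2\ge\cdots$, and give factor $i$ the next interval of length $\log q_i$ in $[0,\log n]$. Let $S$ be the continuous function with $S(0)=1$ and slope $-\rho_{q_i}/d$ on that interval. Then $S(\log n)=0$.

On the intervals of the factors $K_q$ we have $D_{q-1}/d\le S\le D_q/d$. In particular $-S'\ge S/\mu$, so

$$S(y+t)\le S(y)e^{-t/\mu}.\tag{7}$$

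Let $I=\int_0^{\log n}S$. By (7), $I\le\mu$. Also

$$I\ge\sum_qm_q\log q\,\frac{D_{q-1}}d=(1-o(1))\frac{\mu}{\rho_Q}\sum_q(\rho_q-\rho_{q-1})\frac{\rho_{q-1}}{\rho_q}=(1-o(1))\mu,$$

because $\rho_{q-1}/\rho_q\to1$ and $\rho_Q\to\infty$. So $I\sim\mu$.

*Isoperimetry.* Every nonempty vertex set $a$ satisfies

$$g_a\ge d\,s_a\,S(\log s_a).\tag{8}$$

To see this, let $Z$ be uniform on $a$. Let $k_i$ count the points of $a$ that agree with $Z$ outside coordinate $i$, and let $\eta_i=\mathbb E\log k_i\in[0,\log q_i]$. Then $\eta_i$ is the entropy of $Z_i$ given the other coordinates, so $\sum_i\eta_i\le\log s_a$ by the chain rule.

Since $k_i-1\le\rho_{q_i}\log k_i$, the mean number of neighbours of $Z$ in $a$ is at most $\sum_i\rho_{q_i}\eta_i$. Under these constraints the sum is largest when the first coordinates are filled first, which gives $d(1-S(\log s_a))$. This proves (8).

*All trees.* Fix $\lambda\ge0$ and put $\delta=\sqrt{2\lambda/\mu}$. For all $t\ge0$,

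$$\lambda+t\ge(1+\delta)\mu(1-e^{-t/\mu}).\tag{9}$$

Indeed, the minimum of the difference is $\lambda+\mu\ln(1+\delta)-\mu\delta\ge\lambda-\mu\delta^2/2=0$.

Let $0=y_0<y_1<\dots$ be the log-sizes of the nodes from a leaf $v$ to the root. Apply (8) and share the cost of each node equally among its leaves. Then (9) and (7) give

$$H^T+\lambda\bar U\ge\frac1n\sum_v\sum_iS(y_i)(\lambda+y_{i+1}-y_i)\ge(1+\delta)I.\tag{10}$$

*One tree.* Take the tree whose nodes are the subproducts in the first $i$ coordinates, for all $i$. An edge in direction $i$ costs the right endpoint of interval $i$, and its probability is the drop of $S$ over that interval. Hence $H^T\le\int(-S')(y+\log Q)\,dy=I+\log Q$.

With (10) for $\lambda=0$, this gives $I\le H^*\le I+\log Q$. So $H^*\sim Q^2$, and (10) yields the displayed bound of the lemma.

*The map equation.* Formula (2) does not depend on which internal node is the root. Move the root to an internal node all of whose branches contain at most $n/2$ vertices. If the old root is left with one child, suppress it. This only removes a codebook and lowers $\mathbb Er$ by at most 1. Call the result $T^\circ$. Then $M(T^\circ)\le M(T)$ and $|\bar U(T^\circ)-\bar U(T)|\le\frac12$.

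The slope of $S$ is at most $-1/d$, so (8) gives $g_a\ge s_a$ for every non-root node of $T^\circ$. Thus $F_a\ge V_a/d$ for those nodes, and $F_{\mathrm{root}}\ge n/2=\mathrm{vol}/(2d)$. By Lemma 1(i), $M(T^\circ)\ge H^{T^\circ}+2\bar U(T^\circ)-1-\log(2d)$. □

**Sharpness in Theorem 1.** On $\Pi_Q$ we have $\log Q=o(\sqrt{H^*})$. Lemma 2 with $\lambda=1$ and $\lambda=2$ therefore matches both upper bounds.

For the climbs, take either an $L$-optimal tree and $\lambda_0=1$, or the tree $T^\circ$ of an $M$-optimal tree and $\lambda_0=2$. In both cases

$$H^T+\lambda_0\bar U\le H^*+(\sqrt{2\lambda_0}+o(1))\sqrt{H^*}.$$

Subtracting this from the bound of Lemma 2 gives, for each fixed $\lambda>0$,

$$(\lambda-\lambda_0)\,\bar U/\sqrt{H^*}\ge\sqrt{2\lambda}-\sqrt{2\lambda_0}-o(1).$$

Letting $\lambda$ approach $\lambda_0$ from either side shows $\bar U/\sqrt{H^*}\to1/\sqrt{2\lambda_0}$. □

**Sharpness in Proposition 1.** Given $u$, the climb and the descent form a code for $v$ that satisfies Kraft's inequality. So $A^*\ge h$.

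On $\{0,1\}^N$, put $w_{uv}=2^{1-i}$, where $i$ is the last coordinate in which $u$ and $v$ differ. Then $i$ is uniform on $\{1,\dots,N\}$ and $h=\log N+(N-1)/2$. The tree of subcubes in the first $i$ coordinates has $H^T=(N+1)/2$. So $h\ge H^*+\log H^*-1$. The upper bound of the proposition forces $H^*\to\infty$. □

**Proof of Lemma 3.** Put $\beta=\log b$. The edge of a step is a uniformly chosen edge on a uniformly random root-to-leaf ray of $G_{b,D}$. Write $x$ for its upper endpoint, $y$ for its lower endpoint, and $l$ for the level of $x$.

Every vertex at level $j$ has degree between $b^{-j}$ and $2b^{-j}$. The root has degree 1 and the leaves have degree $b^{-D}$. Telescoping along the ray gives

$$\mathbb E\log(d_x/d_u)=\tfrac12\mathbb E\log(d_x/d_y)=\beta/2 .$$

*The map equation.* Use the encoding tree whose internal nodes are the sets of descendants, $x$ included, of the non-leaf vertices $x$. The node belonging to $x$ has flow $d_x$ and is the lowest common ancestor of $x$ and $y$. Each path has at most two internal nodes. Lemma 1(i) gives $M^*\le\beta/2+2+\log e$.

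*Reduction to counting cuts.* Fix any encoding tree, and put $R=\mathbb E\log(b^lV_{x\vee y})$. Then $H^T\ge R+\beta/2-1$.

For $0\le i<D$ and $0\le\sigma<\beta$, call an edge *cut* if its lowest common ancestor has volume above $2^\sigma b^{-i}$. Let $N(i,\sigma)$ be the expected number of cut edges on the ray below level $i$. Since $b^lV_{x\vee y}\ge1$,

$$\log(b^lV_{x\vee y})=\sum_{i\le l}\int_0^\beta\mathbf 1[V_{x\vee y}>2^\sigma b^{-i}]\,d\sigma .$$

Dropping the terms with $i<0$ gives

$$R\ge\frac1D\sum_{i=0}^{D-1}\int_0^\beta N(i,\sigma)\,d\sigma.\tag{11}$$

From level $i$ downward the ray has $m=D-i+1$ vertices, which the cut edges divide into *runs*. Suppose a run starts at a vertex $z$ of level $i+t$. We claim that, given the ray down to $z$,

$$\mathbb E[\text{number of vertices in the run}]\le2^\sigma b^t.\tag{12}$$

Let $K$ consist of $z$ and the descendants joined to it by uncut edges. If $K=\{z\}$, the claim is clear. Otherwise $K$ lies within one maximal node of volume at most $2^\sigma b^{-i}$, since these nodes are disjoint and each uncut edge lies in one. A vertex $z'\in K$ at level $j$ is on the ray with conditional probability $b^{i+t-j}\le b^{i+t}d_{z'}$. Summing over $K$ proves (12).

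(i) By (12) and Markov's inequality, the first run covers all $m$ vertices with probability at most $2^\sigma/m$. So $N(i,\sigma)\ge1-2^\sigma/m$. As $m\le b$, we may integrate over $0\le\sigma\le\log m$, which gives at least $\log m-\log e$. Averaging over $m=2,\dots,D+1$ in (11) yields $R\ge\log D-2\log e$. This proves (i).

(ii) Put $f(t)=t+b^{t+1}$, $\xi_0=0$ and $\xi_{j+1}=f(\xi_j)$. Let $\psi$ be the piecewise linear function with $\psi(\xi_j)=j$. It is increasing and concave.

If $t=(1-\theta)\xi_j+\theta\xi_{j+1}$ with $0\le\theta\le1$, convexity of $f$ gives $f(t)\le(1-\theta)\xi_{j+1}+\theta\xi_{j+2}$. Hence $\psi(f(t))\le\psi(t)+1$.

Each run advances the offset $t$ by its number of vertices, from 0 at the start to $m$ at the end. By (12) and Jensen's inequality, a run raises $\psi(t)$ by at most 1 in conditional expectation. The expected number of runs is $N(i,\sigma)+1$, so

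$$N(i,\sigma)\ge\psi(m)-1 .$$

Take $\beta=k$ and $D=\xi_{k+1}$. All but at most $\xi_k$ values of $m$ have $\psi(m)\ge k$, and $k\xi_k\le\xi_k^2\le D$. So $\psi(m)$ has average at least $k-1$. By (11), $R\ge k(k-2)$, and hence $H^*\ge k(k-2)$.

Finally, $n\le b^{D+1}\le\xi_{k+2}$. The numbers $\zeta_j=2k(\xi_j+2)$ satisfy $\zeta_0=4k$ and

$$\zeta_{j+1}\le4k\,2^{k(\xi_j+1)}\le2^{\zeta_j}.$$

So $\log^*n\le k+2+\log^*(4k)$. □

**Proof of Lemma 4.** An edge between levels $l-1$ and $l$ becomes $D^{2D+1}\cdot D^{-2l}$ edges, which is proportional to its weight. Rescale $G_{D^2,D}$ so that $d_x$ is the total degree of the twins of $x$.

In any encoding tree, replace the leaf $x$ by its twins, as siblings. Only the last codeword of each step changes, and it grows by $\log n_v$. This proves the first inequality.

For the second, fix an encoding tree $\tilde T$ of $\tilde G_D$. Choose a uniform twin $\omega_x$ of every $x$, independently. Restricting $\tilde T$ to these twins gives an encoding tree $T_\omega$ of $G_{D^2,D}$.

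If $(x,y)$ is a step of $G_{D^2,D}$, then $(\omega_x,\omega_y)$ is a step of $\tilde G_D$. Let $W$ be the volume of its lowest common ancestor in $\tilde T$. Given $x,y,\omega_x,\omega_y$, the expected volume of $x\vee y$ in $T_\omega$ is at most $W+d_x+d_y$. By Jensen's inequality and symmetry,

$$\mathbb EH^{T_\omega}\le\mathbb E\log(W/d_x)+2\,\mathbb E\log(1+d_x/W).$$

The first term equals $H^{\tilde T}-\nu$, since a twin of $x$ has degree $d_x/n_x$.

Given $x,y,\omega_y$, the twins $\omega_x$ with $W\le\epsilon d_x$ all lie in one ancestor of $\omega_y$ of volume at most $\epsilon d_x$. So they have probability at most $\epsilon$. Therefore

$$\mathbb E\log(1+d_x/W)\le\int_0^1\log(1+1/\epsilon)\,d\epsilon=2 .$$

Thus $H^*(G_{D^2,D})\le H^{\tilde T}-\nu+4$. □

**Sharpness in Theorems 2 and 3.** On $G_{D^2,D}$, Lemma 3(i) gives $H^*-M^*\ge\log D-8$, while $\log\log n\sim\log D$.

On the unweighted graph $\tilde G_D$, Lemmas 3 and 4 give $H^*-M^*\ge\log D-12$ and $M^*\le(D+1)\log D+4$. So the gap tends to infinity and is at least $(1-o(1))\log M^*$.

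On the weighted trees of Lemma 3(ii),

$$\frac{H^*}{M^*}\ge\frac{k(k-2)}{k/2+4}=2k-O(1),\qquad\log^*n\le(1+o(1))k .$$

Hence $H^*/M^*\ge(2-o(1))\log^*n$. □
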